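\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Sh}{\widehat{\Sigma}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\inte}{int}

\title{Simulated annealing with hit-and-run for convex optimization:\\ a short proof of the complexity bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Badenbroek and de Klerk [arXiv 1907.02368, 2019] gave a polynomial complexity bound for the annealing algorithm of Kalai and Vempala under temperature updates of Abernethy--Hazan type. We give a short proof of their theorem, for the same algorithm and the same parameters. One integration by parts and one smoothing step show that hit-and-run mixes from all but a small set of starting points. The samples in each phase can then be treated as exact and independent. The proof imports no mixing theorem, and it needs no self-concordance, eigenvalue bounds or near-independence estimates.
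\end{abstract}

\noindent{\bf Keywords:} Simulated annealing, convex optimization, hit-and-run sampling, Poincar\'e inequality

\section{Introduction}

Consider the problem
\[
\min_{x\in K}\ip{c}{x},
\]
where $c$ is a unit vector and the convex body $K\subseteq\R^n$ is given by a membership oracle. Kalai and Vempala \cite{KV} approach it by sampling from distributions that concentrate near the minimizers as a temperature is lowered. Abernethy and Hazan \cite{AH} tied the cooling rate to the complexity parameter of the entropic barrier of Bubeck and Eldan \cite{BE}. Badenbroek and de Klerk \cite[Theorem 13]{BK} then gave an explicit complexity bound for a family of such schedules. Our aim is a simpler proof of that theorem.

The mixing of hit-and-run has recently been revisited. Kook and Vempala \cite{KoV} bound its spectral gap for the uniform distribution, using the Babu\v{s}ka--Aziz constant and a Poincar\'e inequality weighted by the distance to the boundary. Zhang \cite{Zh} proves warm-start bounds, also for exponential densities, by conductance and needle decompositions. Andrieu and Power \cite{AP} transfer Poincar\'e inequalities to Markov chains on $\R^n$ by smoothing the test function and bounding a Fisher information. We use the weight of \cite{KoV} and the smoothing idea of \cite{AP}, but none of the results of these three papers.

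\subsection{Algorithm Statement}

We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the semidefinite order.

\begin{definition}
For $\theta\in\R^n$, put $f(\theta)=\ln\int_K e^{\ip{\theta}{x}}\dd x$. The \emph{Boltzmann distribution} $\mu_\theta$ has density $e^{\ip{\theta}{x}-f(\theta)}$ on $K$. Its covariance matrix is $\Sigma(\theta)=\nabla^2f(\theta)$. The \emph{complexity parameter} of the entropic barrier is
\begin{equation}\label{eq:vartheta}
\vartheta=\sup_{\theta\in\R^n}\ip{\theta}{\Sigma(\theta)\theta}.
\end{equation}
\end{definition}

A \emph{hit-and-run step} from $x$, with target $\mu$ and direction matrix $\Sh$, draws $v\sim\mathcal N(0,\Sh)$ and moves to a sample of $\mu$ conditioned on the line $x+\R v$.

\begin{algo}[{\cite[Algorithm 2]{BK}}]\label{alg}
The input consists of the radius $R$ of a ball containing $K$, a number $\alpha>1+1/\sqrt\vartheta$, integers $m,N,\ell$, a uniformly distributed point $X_0\in K$, and a fixed matrix $\Sh_0$. Set $\theta_0=0$. For $k=1,\dots,m$:
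\begin{enumerate}
\item Set $T_k=R\bigl(1-\frac1{\alpha\sqrt\vartheta}\bigr)^k$ and $\theta_k=-c/T_k$.
\item From $X_{k-1}$, run $N+1$ independent hit-and-run walks of $\ell$ steps, with target $\mu_{\theta_k}$ and direction matrix $\Sh_{k-1}$. Call their end points $X_k,Y_{1k},\dots,Y_{Nk}$.
\item Set $\Sh_k=\frac1N\sum_jY_{jk}Y_{jk}^\top-\overline Y_k\overline Y_k^\top$, where $\overline Y_k=\frac1N\sum_jY_{jk}$.
\end{enumerate}
Return $X_m$.
\end{algo}

As in \cite{BK}, a hit-and-run step is taken to be exact and is charged $O^*(1)$ oracle calls, where $O^*$ hides polylogarithmic factors. We call $\Sh_k$ \emph{accurate} if $\frac12\Sh_k\preceq\Sigma(\theta_k)\preceq2\Sh_k$.

\subsection{Outline of this paper}

The proof in \cite{BK}, much of which is carried out in the companion paper \cite{BK0}, rests on four ingredients:
\begin{itemize}
\item the warm-start mixing theorem of Lov\'asz and Vempala \cite{LVfast}, with its hypothesis on level sets;
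\item the self-concordance of $f$;
\item a lower bound on the smallest eigenvalue of $\Sigma(\theta)$;
\item a theory of covariance estimation from inexact, pairwise nearly independent samples.
\end{itemize}
We dispense with all four. Once their starting point is fixed, the walks in a phase are exactly independent. So it suffices to show that hit-and-run mixes from most \emph{individual} points, and this has a direct proof. Conditioning on the state also covers the dependence between $X_k$ and $\Sh_k$, which is not discussed in \cite{BK}.

Section \ref{sec:prelim} states the classical facts that we import and draws some consequences. Section \ref{sec:mix} proves the mixing bound. The theorem of Badenbroek and de Klerk is stated and proved in Section \ref{sec:main}.

\section{Preliminaries on log-concave distributions}\label{sec:prelim}

For probability distributions, write $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$ and $\|\nu/\mu\|=\int(\mathrm d\nu/\mathrm d\mu)^2\dd\mu$. By Cauchy--Schwarz,
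\begin{equation}\label{eq:CS}
\E_\nu h\le\bigl(\|\nu/\mu\|\,\E_\mu h^2\bigr)^{1/2}.
\end{equation}
Boltzmann distributions are log-concave, and marginals and convolutions preserve log-concavity \cite{Pr}. Beyond this, we need two classical inequalities.

\begin{theorem}[Karlin, Proschan and Barlow \cite{KPB}]\label{thm:KPB}
If $\xi\ge0$ has a log-concave density, then $(\E\xi^j/j!)^{1/j}$ is nonincreasing in $j=1,2,\dots$.
\end{theorem}

\begin{theorem}[Kannan, Lov\'asz and Simonovits \cite{KLS}; see also \cite{Bo,AB}]\label{thm:PI}
Let $\nu$ have a log-concave density on $\R^n$, with $\E_\nu|X|^2\le\sigma^2$. If $u$ is bounded and locally Lipschitz on the interior of the support of $\nu$, then $\Var_\nu u\le36\sigma^2\,\E_\nu|\nabla u|^2$.
\end{theorem}

This is the original second-moment bound, with a generous constant; the recent dimension-free bounds are not needed. We make no attempt to optimize constants anywhere.

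\begin{lemma}\label{lem:moments}
Let $W$ be a log-concave real random variable with mean $0$ and variance $1$. Then $\E W^4\le9$, $\E W_+\ge\frac16$, and $\E e^{tW}\le\frac43$ for $|t|\le\frac12$.
\end{lemma}
\begin{proof}
Let $S=W-W'$, with $W'$ an independent copy of $W$. Theorem \ref{thm:KPB} applied to $|S|$ gives $\E S^{2j}\le(2j)!$. Hence $2\E W^4+6=\E S^4\le24$, and by Jensen's inequality $\E e^{tW}\le\E e^{tS}\le\sum_{j\ge0}t^{2j}\le\frac43$. H\"older's inequality gives $1\le(\E|W|)^2\,\E W^4$, so $2\E W_+=\E|W|\ge\frac13$.
\end{proof}

For independent samples, covariance estimation is a second-moment computation (cf.\ \cite{KLS97}).

\begin{lemma}\label{lem:cov}
If $\Sh_k$ is computed from $N$ independent samples of $\mu_{\theta_k}$, then it is accurate with probability at least $1-148n^2/N$.
\end{lemma}
\begin{proof}
After an affine map, the samples $Y_j$ have mean $0$ and covariance $I$. Let $H=\frac1N\sum_jY_jY_j^\top$. Lemma \ref{lem:moments}, applied to each coordinate, gives $\E|Y_1|^4\le9n^2$. Thus $\E\|H-I\|_F^2\le9n^2/N$ in the Frobenius norm, while $\E|\overline Y|^2=n/N$. By Markov's inequality, $\|H-I\|_F\le\frac14$ and $|\overline Y|^2\le\frac14$ except with probability $(144n^2+4n)/N$. In that case $\frac12I\preceq\Sh_k\preceq\frac54I$.
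\end{proof}

Part (b) of the next lemma is the bound of Kalai and Vempala \cite{KV} on the expected optimality gap.

\begin{lemma}\label{lem:shrink}
Let $\bar x$ be the mean of $\mu_\theta$. Then
(a) $\mu_\theta(\eta\bar x+(1-\eta)K)\ge1-n\eta$ for $\eta\in(0,1)$, and
(b) $\ip{\theta}{z-\bar x}\le n$ for all $z\in K$.
\end{lemma}
\begin{proof}
For $z\in K$, a change of variables and Jensen's inequality give
\[
1\ge\mu_\theta(\eta z+(1-\eta)K)=(1-\eta)^n\,\E_{\mu_\theta}e^{\eta\ip{\theta}{z-X}}\ge(1-\eta)^ne^{\eta\ip{\theta}{z-\bar x}}.
\]
Take $z=\bar x$ for (a). For (b), take logarithms, divide by $\eta$, and let $\eta\to0$.
\end{proof}

\begin{lemma}\label{lem:theta}
Every convex body in $\R^n$ has $\vartheta\ge(n+1)/2$.
\end{lemma}
\begin{proof}
Let $z\in K$ have maximal norm. Put $h(x)=\ip{z}{z-x}$ and $\varphi(s)=\ln\int_Ke^{-sh(x)}\dd x$. On $K$ we have $|x-z|^2\le2h(x)$, so the slice $K\cap\{h=t\}$ has $(n-1)$-dimensional volume $O(t^{(n-1)/2})$. Integrating over $t$ gives $\varphi(s)\le O(1)-\frac{n+1}2\ln s$, with constants depending on $K$.

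On the other hand, $\varphi''(s)\le\vartheta/s^2$ by \eqref{eq:vartheta}, and $0\le-\varphi'(s)=\E_{\mu_{sz}}h\le n/s\to0$ by Lemma \ref{lem:shrink}(b). Hence $-\varphi'(s)=\int_s^\infty\varphi''\le\vartheta/s$, so $\varphi(s)\ge\varphi(1)-\vartheta\ln s$ for $s\ge1$. Let $s\to\infty$.
\end{proof}

Finally, consecutive distributions in Algorithm \ref{alg} are close. The argument follows \cite{KV,AH}, with \eqref{eq:vartheta} in place of self-concordance.

\begin{lemma}\label{lem:close}
Let $n\ge2$ and $k\ge1$, and let $\theta,\theta'$ be $\theta_{k-1},\theta_k$ in either order. Then $\|\mu_\theta/\mu_{\theta'}\|\le e^4$ and $\Sigma(\theta)\preceq25\,\Sigma(\theta')$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:theta}, $\vartheta\ge\frac32$, so $\alpha\sqrt\vartheta>2$ and $T_1>R/2$. Thus $\ip{\theta_1}{x}$ varies by at most $4$ over $K$, which gives the first claim for $k=1$. For $k\ge2$ we have $\theta'=(1+\tau)\theta$ with $|\tau|\le1/(\alpha\sqrt\vartheta-1)<1/\sqrt\vartheta$. The function $t\mapsto f(t\theta)+\vartheta\ln t$ is concave by \eqref{eq:vartheta}, so
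\[
\ln\|\mu_\theta/\mu_{\theta'}\|=f((1-\tau)\theta)+f((1+\tau)\theta)-2f(\theta)\le-\vartheta\ln(1-\tau^2)\le\frac{\vartheta\tau^2}{1-\tau^2}\le3.
\]
For the second claim, apply \eqref{eq:CS} to $h(x)=\ip{v}{x-\E_{\mu_{\theta'}}X}^2$. With Lemma \ref{lem:moments}, this gives $v^\top\Sigma(\theta)v\le\E_{\mu_\theta}h\le3e^2\,v^\top\Sigma(\theta')v$.
\end{proof}

\section{Mixing Conditions for a Fixed Starting Point}\label{sec:mix}

This section proves the following statement.

\begin{theorem}\label{thm:mix}
Let $n\ge2$, and let $P$ be the hit-and-run kernel with target $\mu=\mu_\theta$ and direction matrix $\Sh$, where $\frac1{50}\Sh\preceq\Sigma(\theta)\preceq50\,\Sh$. Let $0<\delta\le10^{-5}/n$ and $\Lambda=\ln(1/\delta)$, and suppose that
\begin{equation}\label{eq:length}
\ell\ge10^{15}n^4\Lambda(n+\Lambda^2).
\end{equation}
Then there is a set $G\subseteq K$ with $\mu(G)\ge1-2\delta$ such that $\|P^\ell(x,\cdot)-\mu\|\le2\delta$ for every $x\in G$.
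\end{theorem}

Hit-and-run commutes with affine maps, so we may assume that $\mu$ has mean $0$ and $\Sh=1800I$. Directions are then uniform, and $6^2I\preceq\Sigma(\theta)\preceq300^2I$. Let $\rho$ be the density of $\mu$, and let $X\sim\mu$. The norm $\|\cdot\|_2$, the variance and the standard deviation $\sd$ refer to $\mu$.

By Lemma \ref{lem:moments}, $\max_{x\in K}\ip{v}{x}\ge\E\ip{v}{X}_+\ge1$ for every unit vector $v$, so $K$ contains the unit ball. By Lemma \ref{lem:shrink}(b), $\ip{\theta}{x}\le n$ on $K$, and hence $|\theta|\le n$. Moreover, $|x|\le2\max_v\ip{v}{x}$ when $v$ runs over a $\frac12$-net of the unit sphere. There is such a net with at most $5^n$ points, so Lemma \ref{lem:moments} gives
\begin{equation}\label{eq:tail}
\E e^{|X|/1200}\le\tfrac43\,5^n\le e^{2n}.
\end{equation}

Let $\Pi_vg(x)$ be the $\mu$-average of $g$ over the chord through $x$ in direction $v$. Then $\Pi_v$ is an orthogonal projection in $L^2(\mu)$, and $P=\E_v\Pi_v$ (cf.\ \cite{RU}). Put $\mathcal E(g)=\E_v\|g-\Pi_vg\|_2^2$. Convexity and Pythagoras' theorem give
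\begin{equation}\label{eq:decay}
\Var(Pg)\le\E_v\Var(\Pi_vg)=\Var g-\mathcal E(g).
\end{equation}
So we want to bound $\Var g$ in terms of $\mathcal E(g)$. The room available around $x\in K$ will be measured by
\[
w(x)=\min\{1-\gamma(x),\,1/n\},\qquad\text{where }\gamma(x)=\inf\{t>0:x\in tK\}.
\]
The function $w$ is concave and vanishes exactly on $\partial K$. Since $K$ contains the unit ball, $w$ is $1$-Lipschitz and $K$ contains the ball of radius $w(x)$ around $x$.

We first treat smooth functions. The lemma below is a Boltzmann counterpart of \cite[Corollary 3.2]{KoV}. Deriving such bounds from a Hardy inequality, here \eqref{eq:hardy}, goes back to Boas and Straube \cite{BS}.

\begin{lemma}\label{lem:weighted}
Let $u$ be locally Lipschitz on $\inte K$, with $u$ and $w\nabla u$ bounded. Then
\[
\sd u\le16200\,n^{3/2}\|w\nabla u\|_2+2\bigl\||x|\,w\nabla u\bigr\|_2.
\]
\end{lemma}
\begin{proof}
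The vector field $u^2w\rho\,x$ is Lipschitz and vanishes on $\partial K$, so its divergence integrates to zero:
\[
-\int u^2\ip{x}{\nabla w}\dd\mu=\int u^2w\,(n+\ip{\theta}{x})\dd\mu+2\int uw\ip{x}{\nabla u}\dd\mu.
\]
Almost everywhere $-\ip{x}{\nabla w}\ge1-nw$, because the left side equals $\gamma=1-w$ where $w<1/n$, and $0$ where $w=1/n$. Using $\ip{\theta}{x}\le n$ and Cauchy--Schwarz, and dividing by $\|u\|_2$, we obtain
\begin{equation}\label{eq:hardy}
\|u\|_2\le3n\|wu\|_2+2\bigl\||x|\,w\nabla u\bigr\|_2.
\end{equation}
The choice $u=1$ shows $\|w\|_2\ge1/(3n)$. Hence the log-concave distribution $\nu=w^2\mu/\|w\|_2^2$ satisfies $\nu\le9\mu$, and so $\E_\nu|X|^2\le900^2n$. Theorem \ref{thm:PI} for $\nu$ reads
\[
\|w(u-\E_\nu u)\|_2\le5400\sqrt n\,\|w\nabla u\|_2.
\]
Now apply \eqref{eq:hardy} to $u-\E_\nu u$.
\end{proof}

A general function is smoothed as in \cite{AP}, but over a radius that shrinks near the boundary. The result is a weak Poincar\'e inequality in the sense of \cite{RW}.

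\begin{lemma}\label{lem:weak}
Let $C=10^{13}n^3(n+\Lambda^2)$. Every measurable $g:K\to[0,1]$ satisfies $\Var g\le C\,\mathcal E(g)+\delta^{10n}$.
\end{lemma}
\begin{proof}
Let $Z$ have density $\psi(z)\propto(1-|z|^2)_+^n$, and put $s=w/2$. For $x\in\inte K$, define
\[
u(x)=\E\,g(x+s(x)Z),\qquad a(x)=\Bigl(\E\bigl[g(x+s(x)Z)-g(x)\bigr]^2\Bigr)^{1/2}.
\]
Clearly $|u-g|\le a\le1$. We claim that
\begin{equation}\label{eq:claims}
\|a\|_2\le3\sqrt{\mathcal E(g)}\qquad\text{and}\qquad w|\nabla u|\le8\sqrt n\,a\quad\text{almost everywhere}.
\end{equation}

For the first claim, fix $z$ with $0<|z|\le1$ and let $\Phi(x)=x+s(x)z$. Since $s$ is $\frac12$-Lipschitz, $\Phi$ maps $\inte K$ injectively into itself, with Jacobian $1+\ip{z}{\nabla s}\ge\frac12$. Also $\rho\le e^{1/2}\rho\circ\Phi$, because $s|\theta|\le\frac12$. Changing variables gives $\|h\circ\Phi\|_2\le2\|h\|_2$ for every $h$. Take $h=g-\Pi_zg$. As $\Pi_zg$ is constant in the direction $z$,
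\[
\|g\circ\Phi-g\|_2=\|h\circ\Phi-h\|_2\le3\|g-\Pi_zg\|_2.
\]
Square this and average over $z=Z$, whose direction is uniform.

For the second claim, put $V=\nabla\ln\psi(Z)=-2nZ/(1-|Z|^2)$ and $Q=|Z|^2/(1-|Z|^2)$. Since $|Z|^2$ has the $\mathrm{Beta}(\frac n2,n+1)$ distribution, $\E Q=\frac12$ and $\E Q^2=\frac{n+2}{4(n-1)}\le1$. So for a unit vector $v$, both $\ip{v}{V}$ and $n+\ip{Z}{V}=n(1-2Q)$ have mean zero, and
\[
\E\ip{v}{V}^2=4n\,\E(Q+Q^2)\le6n,\qquad\E(n+\ip{Z}{V})^2=\frac{3n^2}{n-1}\le6n.
\]
As $\psi$ is continuously differentiable, $u(x)=\int_Kg(y)\,s(x)^{-n}\psi\bigl(\frac{y-x}{s(x)}\bigr)\dd y$ is locally Lipschitz. Wherever $s$ is differentiable, differentiation under the integral gives
\[
s\,\partial_vu=-\E\Bigl[\bigl(g(x+sZ)-g(x)\bigr)\bigl(\ip{v}{V}+(n+\ip{Z}{V})\,\partial_vs\bigr)\Bigr],
\]
where $g(x)$ may be subtracted because the second factor has mean zero. By Cauchy--Schwarz, $s|\partial_vu|\le\frac32\sqrt{6n}\,a$. This proves \eqref{eq:claims}.

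Now let $D=14400\,n\Lambda$. Since $a\le1$, we have $|x|a\le Da+(|x|-D)_+$. From $t_+^2\le e^t$ and \eqref{eq:tail}, we get $\|(|x|-D)_+\|_2\le1200\,e^n\delta^{6n}$. Lemma \ref{lem:weighted} and \eqref{eq:claims} therefore give
\begin{align*}
\sd g\le\|a\|_2+\sd u&\le\bigl(1+8\sqrt n\,(16200\,n^{3/2}+2D)\bigr)\|a\|_2+19200\sqrt n\,(e\delta)^n\delta^{5n}\\
&\le10^6n^{3/2}(\sqrt n+\Lambda)\sqrt{\mathcal E(g)}+\tfrac12\delta^{5n}.
\end{align*}
Squaring completes the proof.
\end{proof}

To start from a single point, we use the first step to produce a density, as in \cite{LVcorner}.

\begin{proof}[Proof of Theorem \ref{thm:mix}]
Let $\omega$ be the volume of the unit ball, and put
\[
G=\{x\in(1-\delta^2)K:\rho(x)\ge\delta^{n+1}/\omega\}.
\]
The points with $|x|\le1/\delta$ and $\rho(x)<\delta^{n+1}/\omega$ have total mass at most $\delta$. By Lemma \ref{lem:shrink}(a) and Markov's inequality, $\mu(K\setminus G)\le n\delta^2+300^2n\delta^2+\delta\le2\delta$.

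Fix $x\in G$. The ball of radius $\delta^2$ around $x$ lies in $K$. For a unit vector $v$ and $0\le t\le\delta^2$,
\[
J(t):=\int_{-t}^t\rho(x+\tau v)\dd\tau=2\rho(x)\int_0^t\cosh(\tau\ip{\theta}{v})\dd\tau.
\]
Hence $J(\delta^3)\le\delta J(\delta^2)$, so the first step is shorter than $\delta^3$ with probability at most $\delta$. Also, the integral $L(x,y)$ of $\rho$ over the line through $x$ and $y$ is at least $J(\delta^2)\ge2\delta^{n+3}/\omega$. In polar coordinates around $x$, the density of $P(x,\cdot)$ with respect to $\mu$ is seen to be
\[
\frac{2}{n\omega\,|y-x|^{n-1}L(x,y)},
\]
which is at most $\delta^{-4n}$ when $|y-x|\ge\delta^3$.

Let $A\subseteq K$ be measurable, and put $g_t=P^t\mathbf 1_A$. By \eqref{eq:decay} and Lemma \ref{lem:weak},
\[
\Var g_{t+1}-\delta^{10n}\le(1-1/C)(\Var g_t-\delta^{10n}).
\]
Since $\ell-1\ge10n\Lambda C$, it follows that $\Var g_{\ell-1}\le2\delta^{10n}$. Splitting according to the length of the first step,
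\[
|P^\ell(x,A)-\mu(A)|\le\int|g_{\ell-1}(y)-\mu(A)|\,P(x,\mathrm dy)\le\delta+\delta^{-4n}\sd g_{\ell-1}\le2\delta.\qedhere
\]
\end{proof}

\section{Convergence proof for Algorithm \ref{alg}}\label{sec:main}

Put $\Delta=\sqrt\vartheta/(\alpha\sqrt\vartheta-1)\in(0,1)$ and $B=e^{-2\Delta}/(1-\Delta)^2\ge1$. With these abbreviations, the walk length below is that of \cite[equation (9)]{BK} for $\epsilon=1$. The probability bound holds for every admissible $\alpha$. The $O^*$ count treats $\alpha$ and $B$ as constants, as does the count in \cite{BK}.

\begin{theorem}[{\cite[Theorem 13]{BK}}]\label{thm:main}
Suppose that $K$ contains a ball of radius $r>0$ and lies in a ball of radius $R$. Let $\alpha>1+1/\sqrt\vartheta$, $\bar\epsilon\in(0,2R]$ and $p\in(0,1)$. Run Algorithm \ref{alg} with an accurate $\Sh_0$ and
\begin{gather*}
m=\left\lceil(\alpha\sqrt\vartheta-\tfrac12)\ln\frac{2nR}{p\bar\epsilon}+1\right\rceil,\qquad N=\left\lceil\frac{1000n^2m}p\right\rceil,\\
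\ell=\left\lceil65536\,e^2\,10^{30}n^3B^2\ln^2\left(\frac{512B^2n^{3/2}}{q^2}\right)\ln^3\left(\frac{2B}{q^2}\right)\right\rceil,
\end{gather*}
where
\[
q=\frac{p}{102000\,mn^2R^4}\cdot\frac1{4096}\left(\frac r{n+1}\right)^4\left(\frac{p\bar\epsilon}{8Rn}\right)^{8\sqrt\vartheta+4}.
\]
Then $\ip{c}{X_m}-\min_{x\in K}\ip{c}{x}\le\bar\epsilon$ with probability at least $1-p$, and the algorithm makes $O^*(\vartheta^{3.5}n^5/p)=O^*(n^{8.5}/p)$ oracle calls.
\end{theorem}

\begin{proof}
We first show that the law of $X_m$ is within total variation distance $p/2$ of $\mu_{\theta_m}$. For $n=1$, one hit-and-run step gives an exact sample, so let $n\ge2$.

Take $\delta=q^2$ and $\Lambda=\ln(1/\delta)$. Since $r\le R$ and $\bar\epsilon\le2R$,
\begin{equation}\label{eq:q}
q\le\frac{p}{10^5mn^2}\,e^{-8\sqrt\vartheta}.
\end{equation}
Thus $\delta\le10^{-5}/n$, and $\Lambda\ge16\sqrt\vartheta\ge\sqrt n$ by Lemma \ref{lem:theta}. As $\ell\ge10^{30}n^3\Lambda^5$, condition \eqref{eq:length} holds.

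The pairs $(X_k,\Sh_k)$ form a Markov chain; let $M_k$ be its kernel in phase $k$. Let $\pi_0$ be the law of $(X_0,\Sh_0)$. For $k\ge1$, let $\pi_k$ be the law that $(X_k,\Sh_k)$ would have if $X_k,Y_{1k},\dots,Y_{Nk}$ were independent samples of $\mu_{\theta_k}$. Under every $\pi_k$, the point and the matrix are independent.

Start phase $k$ from $(x,\Sh)\sim\pi_{k-1}$. By Lemma \ref{lem:cov}, or by assumption if $k=1$, the matrix $\Sh$ is accurate except with probability $148n^2/N$. Fix an accurate $\Sh$. Lemma \ref{lem:close} gives $\frac1{50}\Sh\preceq\Sigma(\theta_k)\preceq50\,\Sh$, so Theorem \ref{thm:mix} provides a set $G$ with $\mu_{\theta_k}(K\setminus G)\le2\delta$. The point $x$ still has law $\mu_{\theta_{k-1}}$, so by \eqref{eq:CS} and Lemma \ref{lem:close} it lies in $G$ except with probability $e^2\sqrt{2\delta}$. For fixed $x\in G$, the $N+1$ end points are independent, and the law of each is within $2\delta$ of $\mu_{\theta_k}$. Therefore
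\[
\|\pi_{k-1}M_k-\pi_k\|\le\frac{148n^2}N+e^2\sqrt{2\delta}+2(N+1)\delta\le\frac{0.148\,p}m+11q+q\le\frac p{2m},
\]
where \eqref{eq:q} gives $2(N+1)q\le1$ and the last inequality. Markov kernels do not increase total variation distance, so summing over the phases yields $\|\pi_0M_1\cdots M_m-\pi_m\|\le p/2$, as required.

Next, write $\beta=\alpha\sqrt\vartheta$. By convexity, $-\ln(1-1/\beta)=\int_{\beta-1}^\beta\mathrm dt/t\ge1/(\beta-\frac12)$, so the choice of $m$ gives $T_m\le p\bar\epsilon/(2n)$. Under $\mu_{\theta_m}$, the expected optimality gap is at most $nT_m$ by Lemma \ref{lem:shrink}(b). Markov's inequality now gives
\[
\mathbb P\Bigl\{\ip{c}{X_m}-\min_{x\in K}\ip{c}{x}>\bar\epsilon\Bigr\}\le\frac p2+\frac{nT_m}{\bar\epsilon}\le p.
\]

Finally, $m$ and $\ln(1/q)$ are $O^*(\sqrt\vartheta)$. The number of hit-and-run steps is therefore
\[
m(N+1)\ell=O^*\Bigl(\sqrt\vartheta\cdot\frac{n^2\sqrt\vartheta}p\cdot n^3\vartheta^{2.5}\Bigr)=O^*(\vartheta^{3.5}n^5/p).
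\]
This is $O^*(n^{8.5}/p)$, because $\vartheta\le n+o(n)$ \cite{BE}.
\end{proof}

\section{Conclusion}

Theorem \ref{thm:main} follows from two classical inequalities for log-concave distributions, once mixing is proved from individual starting points.

The proof gives slightly more than was stated. The exponentially small factor in $q$ served only to verify \eqref{eq:length}. One may instead take $\delta=(p/(10^5mn^2))^2$ and the least $\ell$ satisfying \eqref{eq:length}, which lowers the number of oracle calls to $O^*(\vartheta n^7/p)$. Also, Lemma \ref{lem:theta} excludes the possibility $\vartheta<n/16$ left open in \cite{BK}. Hence the schedule with $\alpha=4$ never cools faster than the factor $1-1/\sqrt n$ of Kalai and Vempala.

Theorem \ref{thm:mix} trades sharpness for brevity. Its dependence on $n$ is worse than that of the warm-start bounds in \cite{LVfast,Zh}, and, like \cite{BK}, we do not recover the count $O^*(n^{4.5})$ stated in \cite{KV}.

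\end{document}
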